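\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}

\title[Top eigenvalue of tridiagonal matrices]{Top eigenvalue of tridiagonal matrices with vanishing Weibull or power-law potentials: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the discrete Schr\"odinger operator on $N$ sites with an i.i.d.\ potential multiplied by $N^{-\alpha}$, $\alpha>0$. A theorem of Y.~Han describes the deviations and limit laws of its top eigenvalue when the potential has a Weibull or power-law right tail of exponent $\beta$, and a left tail that is no heavier. We give a short, self-contained proof under the same assumptions, and correct two of the formulas. The stated Weibull rate is right for $\beta\le 1$ and wrong for every $\beta>1$, where the true rate is given by a discrete Sobolev constant. A constant factor is also missing in the sub-critical power-law case. The left tail bounds are strengthened. The proof compares the matrix with its principal submatrices of a fixed size, using only the Rayleigh quotient.
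\end{abstract}

\maketitle

\section{Introduction}

A random Schr\"odinger operator on a finite interval of $\Z$ is a symmetric tridiagonal matrix with a random diagonal. We are concerned with the version in which the disorder weakens as the interval grows. Fix $\alpha>0$, let $\fa(1),\dots,\fa(N)$ be independent copies of a real random variable $\fa$, and set
\begin{equation}\label{model}
H_N^\alpha=\begin{pmatrix}
V(1)&1&&\\
1&V(2)&\ddots&\\
&\ddots&\ddots&1\\
&&1&V(N)
\end{pmatrix},\qquad V(i)=N^{-\alpha}\fa(i).
\end{equation}
The eigenvalues of this matrix are written $\lambda_1(N)\ge\dots\ge\lambda_N(N)$.

For $\alpha=0$ one would have the Anderson model, whose extreme eigenvalues are studied in \cite{BK16} and surveyed in \cite{Ast}. For $\alpha=\frac12$ the bulk scaling limit was found in \cite{KVV}. Motivated by results on Wigner matrices with tails heavier than Gaussian, such as \cite{Aug,Sos}, Han \cite[Theorem 1.1]{Han} described $\lambda_1(N)$ in four regimes determined by the tail of $\fa$. For the upper tails and the critical limit law, his argument starts from the explicit resolvent of the free matrix. It simplifies a perturbation determinant by Gaussian elimination and locates its zeros, under separation, counting and gap conditions on the large entries. The lower tails have a separate proof through the empirical spectral measure and the Hoffman--Wielandt inequality, with several ranges of $\beta$.

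Here all of this is replaced by two elementary facts. First, the top eigenvalue is within $2/L$ of the largest top eigenvalue of a block of $L$ consecutive sites, whatever the potential. Second, a single site of height $s\ge0$ on $\Z$ puts the top of the spectrum at $\sqrt{s^2+4}$. The first is proved by averaging and the second by completing squares. Since $L$ stays fixed as $N\to\infty$, each probability estimate comes down to a bounded number of independent variables. The argument also shows that for Weibull tails with $\beta>1$ it is cheaper to raise several neighbouring sites than to raise one, so that the rate in \cite{Han} has to be changed there.

Neither fact is new in itself. Comparison of a principal eigenvalue with those of small boxes is a standard tool for the parabolic Anderson model \cite{GK,BK01}, and bounds of the same kind for band matrices are in \cite{CCL}. The second fact is a sharp discrete Sobolev inequality, see \cite{ILZ}, and is the one-eigenvalue case of a bound of Hundertmark and Simon \cite{HS}. Optimizing an eigenvalue over potentials of given norm goes back to Keller \cite{Kel}, and a constant of this type governs the top eigenvalue of the white noise Anderson Hamiltonian \cite{CvZ}. The probabilistic argument closest to our treatment of Weibull tails is that of Dworaczek Guera and Memin \cite{DM}, who reduce a tridiagonal matrix with Gaussian-tailed entries to blocks of bounded size. Their blocks arise by discarding small random off-diagonal entries, which is not possible in \eqref{model}. Our contribution is the resulting short proof of Han's theorem, with the corrections and the stronger lower tails.

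\subsection{Statement of main results}

For $\beta>0$ and $\lambda>2$ define
\begin{equation}\label{defK}
K_\beta(\lambda)=\inf_{0\ne\varphi\in\ell^2(\Z)}
\frac{\lambda\sum_k\varphi(k)^2-2\sum_k\varphi(k)\varphi(k+1)}{\|\varphi\|_p^2},
\qquad
p=\begin{cases}\infty,&\beta\le1,\\ \frac{2\beta}{\beta-1},&\beta>1.\end{cases}
\end{equation}
All sequences are real. For $\lambda<2$ we use the abbreviations
\[
\delta=1-\lambda/2,\qquad \ell=\lceil \pi/\sqrt{\delta}\,\rceil .
\]
Below, $C,C_1,C_2$ are positive constants, and $C_3$ is a constant depending only on $\lambda$, $\alpha$ and the law of $\fa$.

\begin{theorem}\label{main}
Let $\alpha,\beta>0$. In case (1) suppose that
\begin{equation}\label{weibull}
C_1e^{-Ct^\beta}\le\Pb(\fa>t)\le C_2e^{-Ct^\beta},\qquad \Pb(\fa<-t)\le C_2e^{-Ct^\beta}\qquad(t>1).
\end{equation}
In cases (2)--(4) suppose that
\begin{equation}\label{power}
\Pb(\fa>t)=Ct^{-\beta},\qquad \Pb(\fa<-t)\le C_1t^{-\beta}\qquad(t>1),
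\end{equation}
and let $\xi$ have the Fr\'echet law $\Pb(\xi\le x)=e^{-Cx^{-\beta}}$, $x>0$.
\begin{enumerate}
\item (Weibull tails) The \textbf{upper tail} at $\lambda>2$ satisfies
\begin{equation}\label{up1}
\lim_{N\to\infty}N^{-\alpha\beta}\log\Pb(\lambda_1(N)>\lambda)=-C\,K_\beta(\lambda)^\beta .
\end{equation}
Here $K_\beta(\lambda)=\sqrt{\lambda^2-4}$ if $\beta\le1$, and $\lambda-2\le K_\beta(\lambda)<\sqrt{\lambda^2-4}$ if $\beta>1$. The \textbf{lower tail} at $\lambda<2$ satisfies
\begin{equation}\label{low1}
\Pb(\lambda_1(N)<\lambda)\le C_3e^{-C_4N^{\alpha\beta+1}},\qquad C_4=\frac{C\delta^\beta}{4\ell}.
\end{equation}

\item (Sub-critical power tails, $\alpha\beta>1$) The \textbf{upper tail} at $\lambda>2$ satisfies
\begin{equation}\label{up2}
\lim_{N\to\infty}N^{\alpha\beta-1}\,\Pb(\lambda_1(N)>\lambda)=C\bigl(\sqrt{\lambda^2-4}\bigr)^{-\beta},
\end{equation}
and the \textbf{lower tail} at $\lambda<2$ satisfies
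\begin{equation}\label{low2}
\Pb(\lambda_1(N)<\lambda)\le C_3N^{-N/(2\ell)}.
\end{equation}

\item (Critical power tails, $\alpha\beta=1$) As $N\to\infty$, $\lambda_1(N)$ converges in law to $\sqrt{\xi^2+4}$.

\item (Dominant potential, $\alpha\beta<1$) As $N\to\infty$, $N^{\alpha-1/\beta}\lambda_1(N)$ converges in law to $\xi$.
\end{enumerate}
\end{theorem}

\begin{remark}
The assumptions are those of \cite[Theorem 1.1]{Han}; we refer throughout to the arXiv version. Two conclusions of that theorem are false as printed, and Theorem \ref{main} corrects them.

The first is the Weibull rate, given there as $C(\sqrt{\lambda^2-4})^\beta$ for all $\beta>0$. By case (1) this is true exactly when $\beta\le1$. One instance of the failure can be checked by hand. Take $\beta=8$ and $\lambda=3$. If $V(1),V(2)>2$, the vector $(1,1,0,\dots,0)$ has Rayleigh quotient greater than $3$. Hence
\[
\Pb(\lambda_1(N)>3)\ge C_1^2\exp(-512\,CN^{8\alpha}),
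\]
whereas $(\sqrt5)^8=625$. The error enters in \cite[(2.6)--(2.7)]{Han}: the probability that two given sites both exceed $N^{-c}$ is of order $\exp(-2CN^{(\alpha-c)\beta})$, not $\exp(-CN^{2(\alpha-c)\beta})$.

The second is a misprint. The factor $C$ in \eqref{up2} appears in Han's proof but not in his statement.

Every other conclusion of his theorem is contained in Theorem \ref{main}. In particular \eqref{low1} has speed $N^{\alpha\beta+1}$ for all $\beta$, where \cite{Han} has $N^{\alpha\beta+c}$ with a small $c>0$ when $\beta<2$. The bound \eqref{low2} decays faster than any power of $N$, so it implies both polynomial bounds of \cite{Han}.
\end{remark}

A few more lines give the joint limit of the largest eigenvalues, and so recover \cite[Theorem 1.3]{Han}.

\begin{theorem}\label{process}
Suppose \eqref{power} and fix $d\ge1$. Let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $C\beta x^{-\beta-1}dx$. If $\alpha\beta=1$, then $(\lambda_k(N))_{k\le d}$ converges in law to $\bigl((\xi_k^2+4)^{1/2}\bigr)_{k\le d}$. If $\alpha\beta<1$, then $(N^{\alpha-1/\beta}\lambda_k(N))_{k\le d}$ converges in law to $(\xi_k)_{k\le d}$.
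\end{theorem}

The second model of \cite{Han}, in which the potential is conjugated by a Haar matrix, is not considered here.

\subsection{Plan of the paper}
Section \ref{sec2} contains the whole proof of Theorem \ref{main}, and uses none of the works cited above. Section \ref{sec3} deduces Theorem \ref{process}.

\section{Proof of Theorem \ref{main}}\label{sec2}

Write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$ and $M=\max_{i\in[N]}V(i)$, and let $\one_i$ be the indicator of the site $i$. The operator $A\varphi(k)=\varphi(k-1)+\varphi(k+1)$ on $\ell^2(\Z)$ has norm at most $2$. For an interval $D\subseteq\Z$ and a bounded potential $v$ on $D$, put
\[
E_D(v)=\sup\{\langle\varphi,(A+v)\varphi\rangle:\ \|\varphi\|_2=1,\ \operatorname{supp}\varphi\subseteq D\}.
\]
Then $\lambda_1(N)=E_{[N]}(V)$. The quantity $E_D(v)$ is nondecreasing in $D$ and in $v$, and $E_D(v+c)=E_D(v)+c$ for constant $c$. An \emph{$L$-window} is a set of $L$ consecutive integers.

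We start with the two deterministic facts.

\begin{lemma}\label{windows}
Let $D\subseteq\Z$ be a finite or infinite interval with at least $L$ points. Then
\[
E_D(v)\le\sup_{B}E_B(v)+\frac2L,
\]
where $B$ ranges over the $L$-windows contained in $D$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a unit vector supported in $D$. For $j\in\Z$ let $\varphi_j$ equal $\varphi$ on $\{j+1,\dots,j+L\}$ and vanish elsewhere. Each site lies in $L$ of these sets, and each pair of neighbours lies in $L-1$ of them. Therefore
\[
\sum_j\|\varphi_j\|_2^2=L,\qquad
\sum_j\langle\varphi_j,(A+v)\varphi_j\rangle=L\langle\varphi,(A+v)\varphi\rangle-\langle\varphi,A\varphi\rangle .
\]
Every $\varphi_j$ is supported in some $L$-window contained in $D$, so the second sum is at most $L\sup_BE_B(v)$. Divide by $L$ and use $\langle\varphi,A\varphi\rangle\le2$.
\end{proof}

Let $Q_\lambda(\varphi)=\langle\varphi,(\lambda-A)\varphi\rangle$, which is the numerator in \eqref{defK}.

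\begin{lemma}\label{onesite}
Let $s>0$, $\lambda=\sqrt{s^2+4}$ and $r=(\lambda-s)/2\in(0,1)$. For all $i\in\Z$ and $\varphi\in\ell^2(\Z)$,
\[
Q_\lambda(\varphi)\ge s\,\varphi(i)^2,
\]
with equality for $\varphi(k)=r^{|k-i|}$. Consequently $E_\Z(s\one_i)=\sqrt{s^2+4}$, and this last formula also holds for $s=0$.
\end{lemma}

\begin{proof}
We may take $i=0$. Since $r+r^{-1}=\lambda=s+2r$, expanding the squares shows that
\[
Q_\lambda(\varphi)-s\varphi(0)^2=\frac1r\sum_{k\ge0}\Bigl[\bigl(\varphi(k+1)-r\varphi(k)\bigr)^2+\bigl(\varphi(-k-1)-r\varphi(-k)\bigr)^2\Bigr].
\]
The right side is nonnegative and vanishes for $\varphi(k)=r^{|k|}$. The left side equals $\lambda\|\varphi\|_2^2-\langle\varphi,(A+s\one_0)\varphi\rangle$, so $E_\Z(s\one_0)=\lambda$. Let $s\downarrow0$ for the last claim.
\end{proof}

We turn to the upper tails and the limit laws.

\begin{proof}[Proof of Theorem \ref{main}, upper tail in case (1)]
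By Lemma \ref{onesite}, $Q_\lambda(\varphi)\ge\sqrt{\lambda^2-4}\,\|\varphi\|_\infty^2$, with equality for $\varphi(k)=r^{|k|}$. This gives $K_\beta(\lambda)=\sqrt{\lambda^2-4}$ for $\beta\le1$. The same vector has $\|\varphi\|_p>\|\varphi\|_\infty$ when $p<\infty$, so $K_\beta(\lambda)<\sqrt{\lambda^2-4}$ for $\beta>1$. Also $K_\beta(\lambda)\ge\lambda-2$, because $\|\varphi\|_p\le\|\varphi\|_2$. As an infimum of affine functions of $\lambda$, the function $K_\beta$ is concave, hence continuous on $(2,\infty)$.

The constant $K_\beta$ enters through the following duality. If $\varphi$ is supported in a finite set $B$, then
\begin{equation}\label{dual}
\max\Bigl\{\sum_{i\in B}v(i)\varphi(i)^2:\ v\ge0,\ \sum_{i\in B}v(i)^\beta=1\Bigr\}=\|\varphi\|_p^2 .
\end{equation}
For $\beta>1$ this is H\"older's inequality with its equality case. For $\beta\le1$ the constraint forces $\sum v(i)\le1$, and the maximum is attained at some $v=\one_i$.

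\emph{Upper bound.} Fix $L$ with $\lambda':=\lambda-2/L>2$, and let $N\ge L$. If $\lambda_1(N)>\lambda$, Lemma \ref{windows} gives an $L$-window $B\subseteq[N]$ and a unit vector $\varphi$ supported in $B$ with $\langle\varphi,(A+V)\varphi\rangle>\lambda'$. By \eqref{defK} and \eqref{dual},
\[
K_\beta(\lambda')\|\varphi\|_p^2\le Q_{\lambda'}(\varphi)<\sum_{i\in B}V(i)\varphi(i)^2\le\Bigl(\sum_{i\in B}V(i)_+^\beta\Bigr)^{1/\beta}\|\varphi\|_p^2 .
\]
Thus $\sum_{i\in B}\fa(i)_+^\beta>N^{\alpha\beta}K_\beta(\lambda')^\beta$. For $0<\theta<C$, the moment $m_\theta=\mathbb{E}\exp(\theta\fa_+^\beta)$ is finite by \eqref{weibull}. Markov's inequality and a union bound over $B$ give
\[
\Pb(\lambda_1(N)>\lambda)\le N\,m_\theta^L\exp\bigl(-\theta N^{\alpha\beta}K_\beta(\lambda')^\beta\bigr).
\]
Take logarithms and divide by $N^{\alpha\beta}$. Then let $N\to\infty$, $\theta\uparrow C$ and $L\to\infty$, in this order.

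\emph{Lower bound.} Fix $\kappa>K_\beta(\lambda)$. By density and translation invariance, there are an integer $L$ and a vector $\varphi$ supported in $[L]$ with $Q_\lambda(\varphi)<\kappa\|\varphi\|_p^2$. By \eqref{dual} there is $v\ge0$ on $[L]$ with
\[
\sum_i v(i)^\beta=\kappa^\beta,\qquad \sum_i v(i)\varphi(i)^2=\kappa\|\varphi\|_p^2>Q_\lambda(\varphi).
\]
So if $N\ge L$ and $V\ge v$ on $[L]$, the Rayleigh quotient of $\varphi$ exceeds $\lambda$. With $c=\min\{C_1,\Pb(\fa>1)\}>0$ we have $\Pb(\fa>t)\ge ce^{-Ct^\beta}$ for all $t\ge0$. By independence,
\[
\Pb(\lambda_1(N)>\lambda)\ge c^L\exp(-CN^{\alpha\beta}\kappa^\beta).
\]
Letting $N\to\infty$ and then $\kappa\downarrow K_\beta(\lambda)$ proves \eqref{up1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, upper tail in case (2) and limit law in case (3)]
Fix $L$, let $N\ge 2L$, and call a site $i\in[N]$ \emph{large} if $|V(i)|>1/L$. By \eqref{power}, a given site is large with probability $q_N=O(N^{-\alpha\beta})$. Let $\Omega$ be the event that distinct large sites are at distance at least $2L$, and that none is among the first $L$ or the last $L$ sites. Then
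\begin{equation}\label{bad}
\Pb(\Omega^c)\le 2LNq_N^2+2Lq_N=o(N^{1-\alpha\beta}).
\end{equation}

Suppose that $\Omega$ occurs. Each $L$-window $B\subseteq[N]$ contains at most one large site, so $V\le M_+\one_i+1/L$ on $B$ for some $i\in B$. Lemmas \ref{windows} and \ref{onesite} give
\begin{equation}\label{above}
\lambda_1(N)\le\sqrt{M_+^2+4}+3/L .
\end{equation}
In the other direction, let $i$ be any site with $V(i)>1/L$. The same two lemmas, now with $D=\Z$ and $v=V(i)\one_i$, give an $L$-window $B$ with $E_B(v)\ge\sqrt{V(i)^2+4}-2/L$. We may take $B\ni i$: the windows that miss $i$ all give the free value $E_{[L]}(0)$, and the finitely many that contain $i$ give at least that much. On $\Omega$ such a window lies in $[N]$, and $V\ge v-1/L$ on it. Hence
\begin{equation}\label{below}
\lambda_1(N)\ge E_B(V)\ge\sqrt{V(i)^2+4}-3/L .
\end{equation}

Given $\lambda>2$, take $L>3/(\lambda-2)$ and put $s_\pm=\sqrt{(\lambda\pm3/L)^2-4}$. Note that $s_->0$ and $s_+>1/L$. By \eqref{above}, and by \eqref{below} at a site where $V(i)=M$,
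\begin{equation}\label{sandwich}
\Pb(M>s_+)-\Pb(\Omega^c)\le\Pb(\lambda_1(N)>\lambda)\le\Pb(M>s_-)+\Pb(\Omega^c).
\end{equation}
For fixed $s>0$ and large $N$ we have $\Pb(M>s)=1-(1-Cs^{-\beta}N^{-\alpha\beta})^N$, so
\[
\lim_{N\to\infty}N^{\alpha\beta-1}\Pb(M>s)=
\begin{cases}Cs^{-\beta},&\alpha\beta>1,\\ 1-e^{-Cs^{-\beta}},&\alpha\beta=1.\end{cases}
\]
Multiply \eqref{sandwich} by $N^{\alpha\beta-1}$, let $N\to\infty$ using \eqref{bad}, and then let $L\to\infty$. For $\alpha\beta>1$ this is \eqref{up2}. For $\alpha\beta=1$ it shows that
\[
\Pb(\lambda_1(N)\le\lambda)\to\Pb\bigl(\sqrt{\xi^2+4}\le\lambda\bigr)\qquad(\lambda>2).
\]
The right side tends to $0$ as $\lambda\downarrow2$, so by monotonicity the convergence holds for $\lambda\le2$ as well. This is case (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, limit law in case (4)]
Testing with coordinate vectors and using $\|A\|\le2$, we get $M\le\lambda_1(N)\le M+2$. Since $N^{\alpha-1/\beta}\to0$, it is enough to note that for $x>0$ and large $N$,
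\[
\Pb(N^{\alpha-1/\beta}M\le x)=\Bigl(1-\frac{Cx^{-\beta}}{N}\Bigr)^N\longrightarrow e^{-Cx^{-\beta}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, lower tails in cases (1) and (2)]
The free matrix on $[\ell]$ has the eigenvector $\sin\frac{\pi k}{\ell+1}$, with eigenvalue $2\cos\frac{\pi}{\ell+1}\ge2-\pi^2/\ell^2\ge2-\delta$. So for every $\ell$-window $B\subseteq[N]$,
\[
\lambda_1(N)\ge E_B(V)\ge2-\delta+\min_BV .
\]
If $\lambda_1(N)<\lambda=2-2\delta$, every such window therefore contains a site with $V(i)<-\delta$. Applying this to $\lfloor N/\ell\rfloor$ disjoint windows gives
\[
\Pb(\lambda_1(N)<\lambda)\le\bigl(\ell\,\Pb(\fa<-\delta N^\alpha)\bigr)^{\lfloor N/\ell\rfloor}.
\]
For large $N$ the exponent is at least $N/(2\ell)$. The base is then at most $\exp(-\frac12C\delta^\beta N^{\alpha\beta})$ in case (1), and at most $1/N$ in case (2), since there $\alpha\beta>1$. This proves \eqref{low1} and \eqref{low2}, with $C_3$ absorbing the finitely many remaining $N$.
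\end{proof}

\begin{remark}
The speeds $N^{\alpha\beta+1}$ in \eqref{low1} and $N\log N$ in \eqref{low2} cannot be improved under the stated assumptions. Indeed $M<\lambda-2$ forces $\lambda_1(N)<\lambda$. For symmetric $\fa$, this event has probability at least $\exp(-O(N^{\alpha\beta+1}))$ in case (1), and at least $\exp(-O(N\log N))$ in case (2).
\end{remark}

\section{Proof of Theorem \ref{process}}\label{sec3}

Let $M_1\ge M_2\ge\cdots$ be the values of $V$ in decreasing order. We use the classical limit theorem for order statistics \cite[Chapter 2]{LLR}: under \eqref{power}, the vector $(N^{\alpha-1/\beta}M_k)_{k\le d}$ converges in law to $(\xi_k)_{k\le d}$.

\begin{proof}[Proof of Theorem \ref{process}]
Weyl's inequality gives $|\lambda_k(N)-M_k|\le2$, which settles the case $\alpha\beta<1$.

Let $\alpha\beta=1$, fix $k$ and $L$, and suppose that the event $\Omega\cap\{M_k>1/L\}$ occurs. Replace the $k-1$ largest values of $V$ by $0$. This perturbation has rank $k-1$, so the top eigenvalue of the new matrix is at least $\lambda_k(N)$. The new potential still satisfies the conditions defining $\Omega$, and its maximum is $M_k$. By \eqref{above},
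\[
\lambda_k(N)\le\sqrt{M_k^2+4}+3/L .
\]
Next apply \eqref{below} at the $k$ sites carrying $M_1,\dots,M_k$. These sites are at least $2L$ apart, so the $k$ resulting windows neither overlap nor touch. The principal submatrix on their union is thus block diagonal, and each block has an eigenvalue at least $\sqrt{M_k^2+4}-3/L$. By Cauchy interlacing,
\[
\lambda_k(N)\ge\sqrt{M_k^2+4}-3/L .
\]
By \eqref{bad}, the probability of $\Omega\cap\{M_k>1/L\}$ tends to $\Pb(\xi_k>1/L)$ as $N\to\infty$, and this tends to $1$ as $L\to\infty$. Hence $\lambda_k(N)-\sqrt{M_k^2+4}\to0$ in probability for each $k\le d$, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ast} A.~Astrauskas, \emph{From extreme values of i.i.d.\ random fields to extreme eigenvalues of finite-volume Anderson Hamiltonian}, Probab. Surv. 13 (2016); arXiv:1501.00949.

\bibitem{Aug} F.~Augeri, \emph{Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails}, Electron. J. Probab. 21 (2016); arXiv:1502.07983.

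\bibitem{BK01} M.~Biskup and W.~K\"onig, \emph{Long-time tails in the parabolic Anderson model with bounded potential}, Ann. Probab. 29 (2001), 636--682.

\bibitem{BK16} M.~Biskup and W.~K\"onig, \emph{Eigenvalue order statistics for random Schr\"odinger operators with doubly-exponential tails}, Comm. Math. Phys. 341 (2016), 179--218.

\bibitem{CCL} S.~N.~Chandler-Wilde, R.~Chonchaiya and M.~Lindner, \emph{Convergent spectral inclusion sets for banded matrices}, arXiv:2306.11138.

\bibitem{CvZ} K.~Chouk and W.~van Zuijlen, \emph{Asymptotics of the eigenvalues of the Anderson Hamiltonian with white noise potential in two dimensions}, Ann. Probab. 49 (2021), 1917--1964.

\bibitem{DM} C.~Dworaczek Guera and R.~Memin, \emph{Large deviations at the edge for 1D gases and tridiagonal random matrices at high temperature}, arXiv:2507.14008.

\bibitem{GK} J.~G\"artner and W.~K\"onig, \emph{Moment asymptotics for the continuous parabolic Anderson model}, Ann. Appl. Probab. 10 (2000), 192--217.

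\bibitem{Han} Y.~Han, \emph{Deviation of top eigenvalue for some tridiagonal matrices under various moment assumptions}, arXiv:2312.12146.

\bibitem{HS} D.~Hundertmark and B.~Simon, \emph{Lieb--Thirring inequalities for Jacobi matrices}, J. Approx. Theory 118 (2002), 106--130.

\bibitem{ILZ} A.~Ilyin, A.~Laptev and S.~Zelik, \emph{Sharp interpolation inequalities for discrete operators and applications}, Bull. Math. Sci. 5 (2015), 19--57.

\bibitem{Kel} J.~B.~Keller, \emph{Lower bounds and isoperimetric inequalities for eigenvalues of the Schr\"odinger equation}, J. Math. Phys. 2 (1961), 262--266.

\bibitem{KVV} E.~Kritchevski, B.~Valk\'o and B.~Vir\'ag, \emph{The scaling limit of the critical one-dimensional random Schr\"odinger operator}, Comm. Math. Phys. 314 (2012), 775--806.

\bibitem{LLR} M.~R.~Leadbetter, G.~Lindgren and H.~Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.

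\bibitem{Sos} A.~Soshnikov, \emph{Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails}, Electron. Commun. Probab. 9 (2004), 82--91.

\end{thebibliography}

\end{document}
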